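# The Effective Depth of Hierarchical Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical kernel is obtained by composing a base kernel repeatedly with the exponential function or with a polynomial. Its reproducing kernel Hilbert space may grow strictly at every layer. Learning rates, however, depend on the decay exponent of the eigenvalues under the input distribution, and a strict inclusion need not change this exponent. In this paper, we determine all sequences of exponents that a hierarchy can produce, over all bounded base kernels and all input distributions. For exponential layers, only the first layer can change the exponent when the data are finite-dimensional. Only the first two can change it when the worst-case exponent of the base kernel exceeds one, and the effect of the second obeys a sharp inequality. In the remaining case every nonincreasing sequence occurs. Polynomial layers are classified by a different inequality. In the first two cases, ridge regression with one rescaled exponential layer comes arbitrarily close to the minimax exponent of all deeper spaces at once. We also give a necessary and sufficient condition on the base kernel for the spaces to expand at every layer.

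**Keywords:** hierarchical kernels, reproducing kernel Hilbert spaces, eigenvalue decay, depth, minimax rates

## 1. Introduction

A kernel method estimates a function from samples by searching in the reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ of a kernel $K$. The success of deep networks has led to kernels that are themselves built in layers (Cho and Saul, 2009; Daniely et al., 2016). The basic model is

$$K_0=K,\qquad K_n=g(K_{n-1}),\quad n\in\mathbb N, \tag{1}$$

where $g$ is an entire function with nonnegative Maclaurin coefficients. Huang, Lu and Zhang (2023) asked when the layers in (1) increase expressive power. They proved that $\mathcal H_{K_n}$ grows strictly for Gaussian and polynomial base kernels, and that it stops growing for exponential base kernels.

Two questions arise from their work. The first is which base kernels lead to strict growth. The second is whether the growth is large enough to affect learning.

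To state the second question, let $\mu$ be the input distribution, and let $\lambda_j(K,\mu)$ be the eigenvalues of the integral operator of $K$ on $L^2(\mu)$ in decreasing order. Put

$$\alpha_n=\liminf_{j\to\infty}\frac{\log(1/\lambda_j(K_n,\mu))}{\log j}.$$

A smaller $\alpha_n$ means a larger space. The minimax exponent for regression over the unit ball of $\mathcal H_{K_n}$ is $\alpha_n/(\alpha_n+1)$; see Caponnetto and De Vito (2007) and Section 6. Let $\alpha_*$ be the infimum of $\alpha_0$ over all input distributions. For a bounded kernel, all these numbers lie in $[1,\infty]$.

Our main result, Theorem 14, is that for $g=\exp$ a sequence $(\alpha_*;\alpha_0,\alpha_1,\dots)$ occurs if and only if

$$\alpha_0\ge\alpha_1\ge\alpha_2\ge\cdots\ge\alpha_*, \tag{2}$$

and, in case $\alpha_*>1$,

$$\alpha_2=\alpha_3=\alpha_4=\cdots\ \ge\ 1+\Big(1-\frac1{\alpha_*}\Big)\alpha_1. \tag{3}$$

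No regularity of $\mu$ or of the eigenfunctions is assumed. Together with Theorem 10, this gives the following picture, in which every line is sharp.

| Setting | Layers that can change the exponent |
|---|---|
| Finite-dimensional data, such as a Hölder kernel on a bounded subset of $\mathbb R^d$ | the first |
| $\alpha_*>1$ | the first and the second |
| $\alpha_*=1$ | all of them |

The paper proceeds as follows. Section 2 collects basic facts. Section 3 answers the first question and develops the tools for the second. Section 4 proves the results above, and Section 5 gives the classification for polynomial layers. Section 6 treats learning rates, and Section 7 concludes.

We close the introduction with a comparison to earlier work. For ReLU networks on the sphere, depth changes neither the eigenvalue decay nor the RKHS (Bietti and Bach, 2021; Chen and Xu, 2021). Holzmüller and Schölpple (2026) extend this to many other activations, and Scetbon and Harchaoui (2021) estimate the spectra of dot-product kernels. These works rely on spherical harmonics. For Gaussian data with a power-law covariance, Wortsman and Loureiro (2025) and Paquette et al. (2026) show that polynomial kernels and random features inherit the exponent of the data. Our classification shows that this inheritance fails for general distributions, and by exactly how much.

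The closest general result is due to Li and Zhang (2026), who improved a theorem of Cohen and DeVore (2016). They prove that holomorphic maps do not lower the algebraic decay exponent of Kolmogorov widths. Takhanov (2026) relates these widths to worst-case eigenvalues. For continuous kernels on compact sets, the two papers essentially show that the worst-case exponent is independent of depth, and we do not claim that fact as new. It supplies only the last inequality in (2). To our knowledge, the stabilization theorems for a fixed distribution and the two classifications are new.

## 2. Preliminaries

A kernel on $X$ is a positive semi-definite function $K:X\times X\to\mathbb C$. We write $K\ll G$ if $G-K$ is a kernel, and set $\kappa(K)=\sup_xK(x,x)$. Products and powers of kernels are pointwise. By the Schur product theorem, multiplication by a kernel preserves $\ll$.

We call an entire function with nonnegative Maclaurin coefficients *admissible*. The iterates of $g$ are written

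$$g_0(z)=z,\qquad g_n(z)=g(g_{n-1}(z))=\sum_{k\ge0}b_{n,k}z^k,$$

so that $K_n=g_n(K)$. The letters $c,C$ denote positive constants that may change between occurrences.

**Lemma 1** (Aronszajn, 1950) *It holds $\mathcal H_K\subseteq\mathcal H_G$ if and only if $K\ll AG$ for some $A>0$, and then $\|f\|^2_{\mathcal H_G}\le A\|f\|^2_{\mathcal H_K}$. Every function in the unit ball of $\mathcal H_{K+G}$ is a sum of two functions from the unit balls of $\mathcal H_K$ and $\mathcal H_G$.*

Except in Section 3.1, $X$ is a measurable space, kernels are bounded, and their spaces are separable and consist of measurable functions. These properties pass to admissible functions of a kernel and to kernels dominated by it.

For a finite measure $\mu$, define the operator $C_\mu$ on $\mathcal H_K$ by $\langle C_\mu f,f\rangle=\int|f|^2d\mu$. It has the same nonzero eigenvalues as the integral operator of $K$. For $0<p\le1$ put

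$$Z_p(K,\mu)=\sum_j\lambda_j(K,\mu)^p,\qquad Z_p(K)=\sup_{\mu(X)=1}Z_p(K,\mu).$$

In particular, $Z_1(K,\mu)=\int K(x,x)\,d\mu(x)<\infty$.

**Definition 2** *The **exponent** of $K$ under a probability measure $\mu$ and the **worst-case exponent** of $K$ are*

$$\alpha(K,\mu)=\sup\{1/p: Z_p(K,\mu)<\infty\},\qquad \alpha(K)=\inf_\mu\alpha(K,\mu).$$

*For the hierarchy (1) we write $\alpha_n=\alpha(K_n,\mu)$ and $\alpha_*=\alpha(K)$.*

This agrees with the introduction, because $j\lambda_j^p\le Z_p(K,\mu)$. Moreover,

$$\alpha(K)=\sup\{1/p:Z_p(K)<\infty\}.$$

Indeed, if $Z_p(K,\mu_i)\ge4^i$ for all $i\ge1$, then $Z_p(K,\sum_i2^{-i}\mu_i)=\infty$ by part (a) of the next lemma.

**Lemma 3** *Let $p,q,u\in(0,1]$.*

*(a) $Z_p(K,\mu)$ is monotone, homogeneous of degree $p$, and countably subadditive, both in $K$ and in $\mu$.*

*(b) If $\dim\mathcal H_H\le r$, then $Z_p(HK,\mu)\le r\,\kappa(H)^pZ_p(K,\mu)$.*

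*(c) For fixed $K$ and $\mu$, it holds $Z_q\le Z_1^{q-p}Z_p$ if $q\ge p$, and $Z_q\le Z_p^{1-\theta}Z_u^\theta$ if $q=(1-\theta)p+\theta u$ with $0\le\theta\le1$.*

*(d) If $p<1$, $K(x,y)=\sum_i\phi_i(x)\overline{\phi_i(y)}$ and $w_i>0$, then*

$$Z_p(K,\mu)\le\Big(\int\sum_iw_i|\phi_i|^2d\mu\Big)^p\Big(\sum_iw_i^{-p/(1-p)}\Big)^{1-p}.$$

*In particular, $Z_p(K,\mu)\le(\dim\mathcal H_K)^{1-p}Z_1(K,\mu)^p$.*

*(e) The supremum defining $Z_p(K)$ may be restricted to finitely supported measures.*

**Proof** Part (a) follows from the min-max principle, Fatou's lemma, and the inequality $\operatorname{tr}(A+B)^p\le\operatorname{tr}A^p+\operatorname{tr}B^p$ for positive operators (McCarthy, 1967).

For (b), write $H$ as a sum of $r$ kernels $\phi(x)\overline{\phi(y)}$. Multiplication by each $\phi$ has norm at most $\kappa(H)^{1/2}$ on $L^2(\mu)$, and (a) applies.

Part (c) follows from $\lambda_1\le Z_1$ and Hölder's inequality. For (d), part (a) gives $Z_p(K,\mu)\le\sum_i(\int|\phi_i|^2d\mu)^p$, and we use Hölder's inequality again.

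For (e), let $\mu_m$ be the empirical measures of an independent sample from $\mu$. By the law of large numbers, $C_{\mu_m}\to C_\mu$ almost surely in Hilbert–Schmidt norm. Hence each eigenvalue converges, and $Z_p(K,\mu)\le\liminf_mZ_p(K,\mu_m)$. ■

For $g=\exp$, the numbers $k!\,b_{n,k}/g_n(0)$ are the high order Bell numbers used by Huang et al. (2023). We need only their rough size. For $t\ge1$ let

$$\rho_1(t)=t,\qquad\rho_{n+1}(t)=1+\log\rho_n(t).$$

Then $1\le\rho_{n+1}\le\rho_n$. By induction $0\le\rho_n'/\rho_n\le1/t$, so $\rho_n(t)$ is nondecreasing and $\rho_n(t)/t$ is nonincreasing.

**Lemma 4** *Let $g=\exp$ and $n\ge1$. There are $c,C>0$, depending on $n$, such that*

$$\big(c/\rho_n(k)\big)^k\le b_{n,k}\le\big(C/\rho_n(k)\big)^k,\qquad k\ge1.$$

**Proof** For $n=1$ this follows from $(k/e)^k\le k!\le k^k$. Let $n\ge2$. For large $k$, choose $t>0$ with $g_{n-1}(t)=k$. Then $t/\rho_n(k)\to1$ and $b_{n,k}t^k\le g_n(t)=e^k$. This gives the upper bound.

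Since $g_n(z)=\sum_jb_{n-1,j}e^{jz}$, we have $b_{n,k}\ge b_{n-1,j}\,j^k/k!$ for every $j$. Take $j=\lceil k/\rho_n(k)\rceil$. Then $j\le k$ and $j\rho_n(k)\le2k$. By induction, $b_{n-1,j}\ge e^{-Cj\rho_n(k)}\ge e^{-2Ck}$. Also $j^k/k!\ge\rho_n(k)^{-k}$, and the lower bound follows. ■

## 3. General Characterizations

### 3.1 Strict Expansion

We say that $K$ is *of finite type* if, for some $m\in\mathbb N$ and $C>0$,

$$K^{m+1}\ll C\,(1+K+\cdots+K^m). \tag{4}$$

The special case $K^2\ll CK$ defines the reproducing kernel Hilbert algebras of Giannakis and Montgomery (2024). Convolution powers play a similar role in the work of Shimura and Watanabe (2005) on tails of infinitely divisible laws.

**Theorem 5** *Let $K$ be any kernel, and let $g$ be admissible with $g'(0)>0$ and $g''(0)>0$. If $K$ is not of finite type, then $\mathcal H_{K_n}\subsetneq\mathcal H_{K_{n+1}}$ for every $n\ge0$. If $K$ is of finite type, the spaces coincide for all large $n$, and for all $n\ge1$ when $g=\exp$.*

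**Proof** The inclusions hold because $b_{1,1}K_n\ll K_{n+1}$. The series $g_{n+1}$ dominates $b_{1,1}g_n+b_{1,2}g_n^2$ coefficientwise, so $b_{n,k}>0$ for $1\le k\le2^n$.

Suppose that $\mathcal H_{K_{n+1}}=\mathcal H_{K_n}$ for some $n$. Then $b_{1,2}K_n^2\ll K_{n+1}\ll CK_n$. As $b_{n,1}K\ll K_n$, there is an $A$ with $K\ll AK_n$ and $KK_n\ll AK_n$. Induction gives $K^k\ll A^kK_n$ for all $k\ge1$. Since $g_n$ is entire, we can choose $m$ with $\sum_{k>m}b_{n,k}A^k\le1/2$. Then

$$K_n\ll\sum_{k\le m}b_{n,k}K^k+\tfrac12K_n.$$

Thus $K^{m+1}\ll A^{m+1}K_n\ll2A^{m+1}\sum_{k\le m}b_{n,k}K^k$, which implies (4).

Conversely, assume (4) and put $P=1+K+\cdots+K^m$. Then $KP\ll AP$ for some $A$. Hence $K^k\ll K^kP\ll A^{k-1}KP$ for $k\ge1$, and $K_n\ll g_n(0)+C_nKP$. It follows that $\mathcal H_{K_n}=\mathcal H_{g_n(0)+KP}$ as soon as $b_{n,1},\dots,b_{n,m+1}>0$. This holds when $2^n>m$, and for all $n\ge1$ when $g=\exp$. Finally, the numbers $g_n(0)$ with $n\ge1$ are either all zero or all positive. ■

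On $\mathbb R^d$, a nonconstant polynomial kernel violates (4) because it is unbounded on the diagonal. The Gaussian kernel violates it because the Fourier transform of $K^{m+1}$ decays more slowly than those of the lower powers. The exponential kernels satisfy $K^2\ll CK$. For $g=\exp$, Theorem 5 therefore recovers the three cases of Huang et al. (2023).

### 3.2 Worst-Case Estimates

The next lemma is a case of the equivalence theorem for optimal designs (Kiefer, 1974). We include the short proof.

**Lemma 6** *Let $X$ be finite, $K\neq0$ and $0<p<1$. There exist an orthonormal basis $\phi_1,\dots,\phi_r$ of $\mathcal H_K$ and numbers $\lambda_1\ge\cdots\ge\lambda_r>0$ such that*

$$\sum_i\lambda_i^p=Z_p(K),\qquad\sum_i\lambda_i^{p-1}|\phi_i(x)|^2\le Z_p(K)\quad\text{for all }x\in X.$$

**Proof** Let $\mu$ maximize $\operatorname{tr}C_\mu^p$ over probability measures, and let $\nu$ be uniform on $X$. Then $C_\nu\ge cI$. If $C_\mu$ were singular, the value at $(1-\varepsilon)\mu+\varepsilon\nu$ would be at least $(1-\varepsilon)^pZ_p(K)+(c\varepsilon)^p$. This exceeds $Z_p(K)$ for small $\varepsilon$, so $C_\mu$ is invertible.

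Let $(\lambda_i,\phi_i)$ be its eigenpairs. The derivative of $\operatorname{tr}C^p_{(1-\varepsilon)\mu+\varepsilon\delta_x}$ at $\varepsilon=0$ is $p\big(\sum_i\lambda_i^{p-1}|\phi_i(x)|^2-Z_p(K)\big)$. By maximality it is not positive. ■

**Proposition 7** *Let $0<p<1$, $Z=Z_p(K)<\infty$ and $k\in\mathbb N$.*

*(a) $Z_p(K^k)\le Z^k$.*

*(b) $Z_p(e^K)\le\exp\big(2^{1/p}(Z+\kappa(K))\big)$.*

*(c) There are kernels $H,T$ with $K=H+T$, $\dim\mathcal H_H\le k$ and $\kappa(T)\le Z^{1/p}k^{1-1/p}$.*

**Proof** Suppose first that $X$ is finite, and apply Lemma 6. For (a), expand $K^k$ in the functions $\phi_{i_1}\cdots\phi_{i_k}$ and use Lemma 3(d) with the weights $(\lambda_{i_1}\cdots\lambda_{i_k})^{p-1}$. Both brackets are at most $Z^k$.

For (b), expand $e^K$ in the functions $\phi^\beta/\sqrt{\beta!}$, where $\beta$ runs over multi-indices. Use the weights $w^\beta$, where

$$w_i=(1+\lambda_i^{-p})^{(1-p)/p}\le2^{1/p}(1+\lambda_i^{p-1}).$$

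The integrand in the first bracket of Lemma 3(d) is $\exp(\sum_iw_i|\phi_i|^2)\le\exp(2^{1/p}(\kappa(K)+Z))$. The second bracket is

$$\prod_i\big(1-w_i^{-p/(1-p)}\big)^{-1}=\prod_i(1+\lambda_i^p)\le e^Z.$$

This proves (b).

For (c), let $H(x,y)=\sum_{i\le k}\phi_i(x)\overline{\phi_i(y)}$ and $T=K-H$. For $i>k$ we have $\lambda_i\le(Z/k)^{1/p}$. Hence $T(x,x)\le(Z/k)^{(1-p)/p}Z$, as required.

For general $X$, parts (a) and (b) follow from Lemma 3(e). For (c), consider the compact product space of all $k$-tuples of functions on $X$ bounded by $\kappa(K)^{1/2}$. For each finite $E\subseteq X$, the tuples that give a decomposition as in (c) on $E$ form a nonempty closed set. These sets decrease as $E$ increases, so they have a common element. ■

Consequently, if $g=\exp$ or $g$ is an admissible polynomial with $g'(0)>0$, then $\alpha(K_n)=\alpha_*$ for all $n$. Since $g'(0)K_n\ll K_{n+1}$, the inequalities (2) hold in both cases.

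### 3.3 Construction of Examples

All our examples come from one construction. A *block* consists of a finite set, a kernel $G$ on it with $\kappa(G)\le1$, and a finite measure $\nu$ on it. For $0<p<1$ we put

$$W_*(p)=Z_p(G),\qquad W_n(p)=Z_p\big(g_n(G)-g_n(0),\nu\big),\quad n\ge0.$$

A *family* is a sequence of blocks whose total masses tend to zero. It has *thresholds* $(\tau_*;\tau_0,\tau_1,\dots)$ if, for each index $\iota\in\{*,0,1,\dots\}$, we have along the sequence

$$W_\iota(p)\to0\ \text{ when }1/p<\tau_\iota,\qquad W_\iota(p)\to\infty\ \text{ when }1/p>\tau_\iota.$$

The *direct sum* of blocks of total mass at most one is defined on their disjoint union together with one extra point, which carries the remaining mass. Its kernel equals $G$ within each block and is zero elsewhere.

**Lemma 8** *Given countably many families with thresholds, there is a direct sum of their blocks for which each $\alpha_\iota$ is the infimum of the thresholds $\tau_\iota$.*

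**Proof** In a direct sum, $K_n-g_n(0)$ is block diagonal. Writing $W^{(i)}$ for the quantities of the $i$-th block, Lemma 3(a) gives

$$\sup_iW_n^{(i)}\le Z_p(K_n,\mu)\le g_n(0)^p+\sum_iW^{(i)}_n,\qquad\sup_iW_*^{(i)}\le Z_p(K)\le\sum_iW_*^{(i)}.$$

Enumerate the pairs $(\iota,p)$ with $p$ rational and $1<1/p<\inf\tau_\iota$. List the families so that each appears infinitely often. Choose the $i$-th block from the $i$-th family on the list, beyond position $i$, so that its mass is at most $2^{-i}$ and $W_\iota(p)\le2^{-i}$ for the first $i$ pairs. The sums above are then finite for every enumerated pair. If $1/p>\inf\tau_\iota$, one of the families makes the corresponding supremum infinite. ■

For an empty collection we take $K=0$, all of whose exponents are infinite.

The *Hamming block* has integer parameters $s\ge1$, $h\ge2$ and real parameters $a\ge1$, $m\ge0$. It is the set $\{1,\dots,h\}^s$ with the uniform measure $\nu$ of total mass $m$ and the kernel

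$$G(x,y)=\frac{h^{1-a}}{s}\sum_{l=1}^s\mathbf 1\{x_l=y_l\}.$$

**Lemma 9** *For a Hamming block and $0<p<1$, put $U=s^{1-p}h^{1-ap}$. Then*

$$U/2\le Z_p(G)\le U,\qquad m^pU/2\le Z_p(G,\nu)\le m^pU, \tag{5}$$

$$Z_p(G^k,\nu)\le m^ph^{(1-a)kp}\min\Big\{\binom{sh+k}{k},\,h^s\Big\}^{1-p},\qquad k\ge1, \tag{6}$$

$$Z_p(G^k,\nu)\ge m^p\,(k!/s^k)^p\,h^{(1-ap)k},\qquad1\le k\le s. \tag{7}$$

**Proof** We have $G(x,x)=h^{1-a}$ and $\dim\mathcal H_G\le sh$. The dimension of $\mathcal H_{G^k}$ is at most the number of monomials of degree $k$ in $sh$ variables, and at most the number of points. All upper bounds thus follow from Lemma 3(d).

A mean-zero function of a single coordinate is an eigenfunction of $G$ with eigenvalue $mh^{-a}/s$. Such functions span a space of dimension $s(h-1)\ge sh/2$. This gives the lower bounds in (5), the first by taking $m=1$.

For $k\le s$, the multinomial expansion shows that $G^k$ dominates $k!\,(h^{1-a}/s)^k\prod_{l\le k}\mathbf 1\{x_l=y_l\}$. The product kernel has $h^k$ eigenvalues equal to $mh^{-k}$, which proves (7). ■

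Let $\mathrm O(a)$ denote the family with $s=1$, $m=0$ and $h\to\infty$. For every $g$, it has $\tau_*=a$ and $\tau_n=\infty$ for all $n$.

## 4. Composition with the Exponential Function

Throughout this section $g=\exp$. Both stabilization theorems use the same idea. Information about a shallow layer gives a weak bound on $Z_p(K^k,\mu)$. We improve this bound by removing from $K$ a part of low rank, chosen according to the power $k$.

### 4.1 Stabilization after One Layer

Let $d_K(x,y)=\|K(\cdot,x)-K(\cdot,y)\|_{\mathcal H_K}$. We call $(K,\mu)$ *finite-dimensional* if for every $\eta>0$ there are $C,D>0$ with the following property. For each $\delta\in(0,1]$, the space $X$ has a countable measurable partition into sets $Q$ of $d_K$-diameter at most $\delta$ such that

$$\sum_Q\mu(Q)^\eta\le C\delta^{-D}. \tag{8}$$

Partitions into cubes show that (8) holds for every Hölder continuous kernel on a bounded subset of $\mathbb R^d$ and every $\mu$. It also holds for bounded, uniformly Hölder kernels on $\mathbb R^d$ when $\mu$ has moments of all orders, since then $\sum_{z\in\mathbb Z^d}\mu(z+[0,1)^d)^\eta<\infty$.

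**Theorem 10** *Let $(K,\mu)$ be finite-dimensional. For each $q\in(1/\alpha_1,1]$ there are $C,B>0$ with*

$$Z_q(K^k,\mu)\le Ck^B\kappa(K)^{qk},\qquad k\ge1. \tag{9}$$

*Consequently, $\alpha(F(K),\mu)\ge\alpha_1$ for every admissible $F$, and $\alpha_1=\alpha_2=\alpha_3=\cdots$.*

**Proof** We may assume $\alpha_1>1$ and $\kappa:=\kappa(K)>0$. Choose $p\in(1/\alpha_1,q)$, and put $\eta=q-p$ and $M=Z_p(e^K,\mu)$. Since $K^j\ll j!\,e^K$,

$$Z_p(K^j,\mu)\le M\,j!^{\,p},\qquad j\ge0. \tag{10}$$

Take a partition as in (8), a cell $Q$ and a point $z\in Q$. Let $H(x,y)=K(x,z)K(z,y)/K(z,z)$, with $H=0$ if $K(z,z)=0$. Then $T=K-H$ is a kernel, and $T(x,x)$ is the squared distance from $K(\cdot,x)$ to the span of $K(\cdot,z)$. Thus $T(x,x)\le\delta^2$ on $Q$. By Lemma 3(c), $T^j\ll K^j$ and (10),

$$Z_q(T^j,\mu|_Q)\le\big(\mu(Q)\delta^{2j}\big)^\eta M\,j!^{\,p}.$$

Expand $K^k=\sum_j\binom kjH^{k-j}T^j$. Each $H^{k-j}$ has rank at most one, and $\binom kj^qj!^{\,p}\le k^j$. Lemma 3(a) and (b) give

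$$Z_q(K^k,\mu|_Q)\le M\mu(Q)^\eta\kappa^{qk}\sum_{j=0}^k\big(k\kappa^{-q}\delta^{2\eta}\big)^j.$$

For $\delta=ck^{-1/(2\eta)}$ with $c$ small, the last sum is at most $2$. Summing over $Q$ and using (8) proves (9).

If $F(z)=\sum_kF_kz^k$ is admissible, then $F_k^{1/k}\to0$. Hence

$$Z_q(F(K),\mu)\le\sum_kF_k^q\,Z_q(K^k,\mu)<\infty. \tag{11}$$

Letting $q$ decrease to $1/\alpha_1$ gives $\alpha(F(K),\mu)\ge\alpha_1$. The last assertion follows from (2) on taking $F=g_n$. ■

**Example 11** The first layer can change the exponent. Take the direct sum of the Hamming blocks with $s=2$, $a=2$, $h=2^i$ and $m=2^{-i}$, $i\ge1$. The blocks with $h\le4\delta^{-2}$ contain $O(\delta^{-4})$ points. All remaining points form a set of diameter at most $\delta$. So $(K,\mu)$ is finite-dimensional. By (5), a block contributes at most $2h^{1-3p}$ to $Z_p(K,\mu)$. By (7), it contributes at least $h^{2-5p}/2$ to $Z_p(K^2,\mu)$. Therefore $\alpha_0\ge3$ and $\alpha_1\le5/2$.

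### 4.2 Stabilization after Two Layers

We now drop the assumption on the dimension. Every bounded kernel satisfies $\lambda_j(K,\mu)\le\kappa(K)/j$. The condition $\alpha_*>1$ asks only for a bound $Cj^{-1-\varepsilon}$, uniform in $\mu$, with some $\varepsilon>0$.

**Theorem 12** *Suppose $\alpha_*>1$, and let $\mu$ be any probability measure. For each $q\in(1/\alpha_2,1]$ there is an $A>0$ with*

$$Z_q(K^k,\mu)\le A^k,\qquad k\ge1. \tag{12}$$

*Consequently, $\alpha(F(K),\mu)\ge\alpha_2$ for every admissible $F$. Moreover, (3) holds.*

**Proof** Fix $u\in(1/\alpha_*,1)$, so that $Z_u(K)<\infty$. All constants below are independent of $j$ and $k$. Given $k$, Proposition 7(c) yields

$$K=H+T,\qquad\dim\mathcal H_H\le k,\qquad\kappa(T)\le Ck^{1-1/u}.$$

The space of $H^{k-j}$ is spanned by the monomials of degree $k-j$ in $k$ functions, so its dimension is at most $4^k$. The binomial expansion and Lemma 3(a),(b) give, for every $q\in(0,1]$,

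$$Z_q(K^k,\mu)\le C^k\max_{0\le j\le k}Z_q(T^j,\mu). \tag{13}$$

*Step 1: the proof of (12).* Choose $p\in(1/\alpha_2,q)$. We have $T^j\ll K^j\ll K_2/b_{2,j}$. By Lemma 4,

$$Z_p(T^j,\mu)\le C\big(C(1+\log k)\big)^j,\qquad0\le j\le k.$$

Since $Z_1(T^j,\mu)\le\kappa(T)^j$, Lemma 3(c) gives

$$Z_q(T^j,\mu)\le C\Big(C(1+\log k)\,k^{-(1/u-1)(q-p)}\Big)^j.$$

The quantity in the large parentheses is bounded in $k$, so (12) follows from (13). As in (11), we obtain $\alpha(F(K),\mu)\ge\alpha_2$. Together with (2), this gives $\alpha_n=\alpha_2$ for all $n\ge2$.

*Step 2: the inequality in (3).* Put $t=k^{1/u}$. Then $Z_u(tT)\le kZ_u(K)$ and $\kappa(tT)\le Ck$. Proposition 7(b) gives $Z_u(e^{tT})\le C^k$. As $T^j\ll j!\,t^{-j}e^{tT}$, we find

$$Z_u(T^j,\mu)\le C^k\,j!^{\,u}k^{-j}\le C^k\,j!^{\,u-1},\qquad0\le j\le k. \tag{14}$$

Now let $p\in(1/\alpha_1,1)$. From $T^j\ll j!\,e^K$ we get

$$Z_p(T^j,\mu)\le C\,j!^{\,p}. \tag{15}$$

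We interpolate between (14) and (15) so that the factorials cancel. Let $\theta=p/(p+1-u)$, which satisfies $(1-\theta)p=\theta(1-u)$. Then $q:=(1-\theta)p+\theta u$ equals $\theta$, and Lemma 3(c) gives $Z_q(T^j,\mu)\le C^k$. By (13), the bound (12) holds for this $q$ as well. The estimate (11) with $F=g_2$ now shows that

$$\alpha_2\ge\frac1q=1+\frac{1-u}{p}.$$

It remains to let $p$ decrease to $1/\alpha_1$ and $u$ decrease to $1/\alpha_*$. ■

Theorems 10 and 12 also apply to hierarchies with several base kernels. Let $G$ be built from $K^{(1)},\dots,K^{(m)}$ by finitely many sums, products and admissible functions, and put $K=\sum_iK^{(i)}$. By induction on the construction, $G\ll F(K)$ for some admissible $F$. Hence $\alpha(G,\mu)\ge\alpha_1$ in the setting of Theorem 10, and $\alpha(G,\mu)\ge\alpha_2$ in that of Theorem 12.

### 4.3 The Classification

We next show that there are no further constraints.

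**Lemma 13** *Fix $n\ge1$, $a\ge1$ and $0<p<1$. Consider Hamming blocks with $s\to\infty$, $h=h(s)$ and $m=e^{-s}$, and put*

$$V_n=h^{1-ap}\rho_n(s)^{-p}.$$

*If $V_n\to\infty$, then $W_n(p)\to\infty$. If $V_n\to0$, then $W_n(p)\to0$.*

**Proof** By Lemma 4, by (7) with $k=s$, and by $s!\ge(s/e)^s$,

$$W_n(p)\ge b_{n,s}^p\,Z_p(G^s,\nu)\ge(cV_n)^s.$$

This proves the first claim. For the second, Lemma 4 and (6) give $W_n(p)\le e^{-ps}\sum_{k\ge1}y_k^k$, where

$$y_k=C\Big(\frac{h^{1-a}}{\rho_n(k)}\Big)^p\Big(\frac{sh+k}{k}\Big)^{1-p}.$$

If $k\ge s$, then $\rho_n(k)\ge\rho_n(s)$ and $(sh+k)/k\le2h$. Hence $y_k\le CV_n$.

If $k<s$, then $\rho_n(k)\ge k\rho_n(s)/s$ and $(sh+k)/k\le2hs/k$. Hence $y_k\le CV_ns/k$, and so $y_k^k\le(CV_ns)^k/k!$.

Once $CV_n\le p/2$, we conclude that $W_n(p)\le e^{-ps}(e^{ps/2}+1)$, which tends to zero. ■

**Theorem 14** *Let $g=\exp$, and let $\alpha_*,\alpha_0,\alpha_1,\dots\in[1,\infty]$ be given. They are the exponents of some bounded kernel and some probability measure if and only if (2) holds and, in case $\alpha_*>1$, (3) holds. Every such sequence is realized by a real kernel on a countable set.*

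**Proof** Necessity follows from Proposition 7 and Theorem 12. For sufficiency we use the blocks of Lemma 13. By (5) and the definition of $\rho_{n+1}$,

$$\begin{aligned}\log W_*(p)&=(1-ap)\log h+(1-p)\log s+O(1),\\ \log W_0(p)&=\log W_*(p)-ps+O(1),\\ \log V_n&=(1-ap)\log h-p\,\rho_{n+1}(s)+p,\qquad n\ge1.\end{aligned}$$

These formulas and Lemma 13 give the following thresholds, where $L\ge2$ and $v>0$.

| Family | $h(s)$ | $\tau_*$ | $\tau_0,\tau_1,\tau_2,\dots$ |
|---|---|---|---|
| $\mathrm I_0(a)$ | $\lceil\exp(s^2)\rceil$ | $a$ | $a,a,a,\dots$ |
| $\mathrm I_1(a)$ | $\lceil\exp\sqrt s\rceil$ | $a$ | $\infty,a,a,\dots$ |
| $\mathrm I_L(a)$ | $\lceil\exp\sqrt{\rho_L(s)}\rceil$ | $1$ | $\infty$ for $n<L$, and $a$ for $n\ge L$ |
| $\mathrm J(a,v)$ | $\lceil s^{1/v}\rceil$ | $\dfrac{a+v}{1+v}$ | $\infty,\ a+v,\ a,\ a,\dots$ |

In the first row, $\log h$ dominates both $s$ and $\log s$. In the second, it dominates $\log s$ and is $o(s)$. In the third, $\log h=o(\log s)$ and $\log h=o(\rho_{n+1}(s))$ for $n<L$, while $\rho_{n+1}(s)=o(\log h)$ for $n\ge L$. In the fourth, $\log s=v\log h+O(1)$, and $\rho_{n+1}(s)=o(\log h)$ for $n\ge2$.

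We apply Lemma 8 to the following families, omitting any whose parameter is infinite.

- In all cases, take $\mathrm O(\alpha_*)$, $\mathrm I_0(\alpha_0)$ and $\mathrm I_1(\alpha_1)$.
- If $\alpha_*=1$, add $\mathrm I_L(\alpha_L)$ for every $L\ge2$.
- If $\alpha_*>1$ and $\alpha_2<\alpha_1$, then $\alpha_1<\infty$ by (3). Add $\mathrm J(\alpha_2,\alpha_1-\alpha_2)$.

The last family has $\tau_*=\alpha_1/(1+\alpha_1-\alpha_2)$, and the inequality in (3) says exactly that this number is at least $\alpha_*$. By (2) and (3), the infima of the thresholds are the prescribed exponents in every case. ■

For instance, $\mathrm J(3,1)$ alone gives $\alpha_*=2$ and $(\alpha_0,\alpha_1,\alpha_2,\dots)=(\infty,4,3,3,\dots)$. Here the second layer changes the exponent, and the inequality in (3) is an equality.

## 5. Composition with a Polynomial

For polynomial layers, the exponent may decrease forever even when $\alpha_*>1$. The only restriction is on the size of each step.

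**Proposition 15** *For every $K$, $\mu$ and integer $k\ge2$,*

$$\alpha(K^k,\mu)\ge\frac1k\,\alpha(K,\mu)+\Big(1-\frac1k\Big)\alpha(K).$$

**Proof** We may assume $\alpha(K,\mu)>1$. Take $p<1$ and $u\le1$ with $M=Z_p(K,\mu)<\infty$ and $Z_u(K)<\infty$. Let $\phi_i$ be an orthonormal basis of $\mathcal H_K$ consisting of eigenvectors of $C_\mu$, with eigenvalues $\lambda_i$. Those with $\lambda_i=0$ vanish almost everywhere, so we may discard them after removing a null set.

The function $\chi=\sum_i\lambda_i^{p-1}|\phi_i|^2$ has integral $M$. Put $X_0=\{\chi\le1\}$ and $X_l=\{2^{l-1}<\chi\le2^l\}$ for $l\ge1$. These sets cover almost all of $X$, and $\mu(X_l)\le C2^{-l}$. Lemma 3(d) with $w_i=\lambda_i^{p-1}$ gives

$$Z_p(K|_{X_l})\le2^{lp}M^{1-p}.$$

Let $0<\theta<1$ and $q=(1-\theta)p+\theta u<1$. By Lemma 3(c), $Z_q(K|_{X_l})\le C2^{lp(1-\theta)}$. Proposition 7(a) now yields

$$Z_q(K^k,\mu)\le\sum_l\mu(X_l)^q\,Z_q(K|_{X_l})^k\le C\sum_l2^{-l\,(q-kp(1-\theta))}.$$

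The series converges when $\theta u>(k-1)p(1-\theta)$. As $\theta$ decreases to the value at which equality holds,

$$\frac1q=\frac{1-\theta}{q}+\frac\theta q\ \longrightarrow\ \frac1{kp}+\frac{k-1}{ku}.$$

Taking the supremum over $1/p$ and $1/u$ completes the proof. ■

**Theorem 16** *Let $g$ be an admissible polynomial of degree $\ell\ge2$ with $g'(0)>0$. Numbers $\alpha_*,\alpha_0,\alpha_1,\dots\in[1,\infty]$ are the exponents of some bounded kernel and some probability measure if and only if*

$$\alpha_n\ \ge\ \alpha_{n+1}\ \ge\ \frac1\ell\,\alpha_n+\Big(1-\frac1\ell\Big)\alpha_*,\qquad n\ge0. \tag{16}$$

**Proof** The kernel $K_{n+1}$ is a nonnegative combination of the powers $K_n^k$ with $k\le\ell$. Necessity follows from (2), the identity $\alpha(K_n)=\alpha_*$, and Proposition 15 applied to $K_n$.

Conversely, assume (16). If $\alpha_0=\infty$, then all $\alpha_n$ are infinite. We use $\mathrm O(\alpha_*)$, or $K=0$ if $\alpha_*=\infty$. Otherwise all the numbers are finite, $\alpha_n\ge\alpha_*$, and $\ell^n(\alpha_n-\alpha_*)$ is nondecreasing. For each $L\ge0$, consider the family of Hamming blocks with

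$$s=\ell^L,\qquad a=\alpha_*,\qquad h\to\infty,\qquad m=\frac{h^{-v}}{\log h},\quad\text{where }v=\ell^L(\alpha_L-\alpha_*).$$

By (5), $\tau_*=a$. Fix $n$ and put $J=\ell^{\min(n,L)}$.

For $1\le k\le\ell^n$, let $k'=\min(k,s)\le J$. Then (6) gives $Z_p(G^k,\nu)\le Cm^ph^{(1-ap)k'}$. Hence $W_n(p)\to0$ when $1/p<a+v/J$.

Since $g'(0)>0$, we have $b_{n,J}>0$. By (7), $W_n(p)\ge cm^ph^{(1-ap)J}$, which tends to infinity when $1/p>a+v/J$. Therefore

$$\tau_n=\alpha_*+\ell^{L-\min(n,L)}(\alpha_L-\alpha_*).$$

This is at least $\alpha_n$, with equality for $L=n$. Lemma 8 completes the proof. ■

## 6. Learning Rates

In this section kernels are real. We observe $N$ independent pairs $(x_i,y_i)$ with $x_i\sim\mu$ and $y_i=f(x_i)+\xi_i$, where the $\xi_i$ are standard normal and independent of the inputs. The minimax risk of a kernel $G$ is

$$R_N(G)=\inf_{\hat f}\ \sup_{\|f\|_{\mathcal H_G}\le1}\mathbb E\|\hat f-f\|^2_{L^2(\mu)}.$$

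The ridge estimator $\hat f_{G,\lambda}$ minimizes $N^{-1}\sum_i(y_i-\varphi(x_i))^2+\lambda\|\varphi\|^2_{\mathcal H_G}$ over $\varphi\in\mathcal H_G$.

**Lemma 17** (Mourtada and Rosasco, 2022, Theorem 1) *If $f\in\mathcal H_G$ and $\lambda\ge\kappa(G)/N$, then*

$$\mathbb E\|\hat f_{G,\lambda}-f\|^2_{L^2(\mu)}\le4\inf_{\varphi\in\mathcal H_G}\Big\{\|\varphi-f\|^2_{L^2(\mu)}+\lambda\|\varphi\|^2_{\mathcal H_G}\Big\}+\frac2N\sum_j\frac{\lambda_j(G,\mu)}{\lambda_j(G,\mu)+\lambda}.$$

The last sum is at most $\lambda^{-q}Z_q(G,\mu)$ for $0<q\le1$. The estimator is a bounded linear function of the responses, so both sides are continuous in $f$ in the supremum norm. The bound therefore extends to uniform limits of functions in $\mathcal H_G$.

The next statement is standard under two-sided eigenvalue bounds. We prove it in the form needed here, with the convention $\alpha/(\alpha+1)=1$ for $\alpha=\infty$.

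**Proposition 18** *If $\lambda_1(G,\mu)>0$ and $\alpha=\alpha(G,\mu)$, then*

$$\liminf_{N\to\infty}\frac{\log(1/R_N(G))}{\log N}=\frac{\alpha}{\alpha+1}.$$

**Proof** If $Z_q(G,\mu)<\infty$, Lemma 17 with $\lambda=N^{-1/(1+q)}$ gives $R_N(G)=O(N^{-1/(1+q)})$.

For the reverse inequality, suppose $\lambda_j(G,\mu)\ge j/N$. Let $\psi_1,\dots,\psi_j$ be leading orthogonal eigenvectors of $C_\mu$, normalized in $L^2(\mu)$. The functions $N^{-1/2}\sum_{i\le j}\sigma_i\psi_i$ with $\sigma\in\{\pm1\}^j$ lie in the unit ball of $\mathcal H_G$. Changing one sign changes the law of the sample by Kullback–Leibler divergence $2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\sigma$ then makes at least $cj$ errors in expectation for some $\sigma$. Hence $R_N(G)\ge cj/N$.

If $\alpha<b<\infty$, we have $\lambda_j\ge j^{-b}$ for infinitely many $j$. Taking $N=\lceil j^{b+1}\rceil$ gives $R_N(G)\ge cN^{-b/(b+1)}$ infinitely often. If $\alpha=\infty$, take $j=1$. ■

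Theorems 14 and 16 thus classify the minimax exponents of hierarchical kernels as well.

Equal exponents do not by themselves show that a shallow kernel can learn the functions of a deep one. The bounds (9) and (12) show that it can, once the base kernel is rescaled.

**Theorem 19** *Let $g=\exp$, and suppose that $(K,\mu)$ is finite-dimensional or that $\alpha_*>1$. Let $\gamma=\alpha_2/(\alpha_2+1)$, the common minimax exponent of all $K_n$ with $n\ge2$. For every $\eta>0$ there are $\varepsilon>0$ and $q\in(0,1]$ such that the ridge estimator with*

$$G=\exp(\varepsilon\log N\cdot K),\qquad\lambda=N^{-1/(1+q)}$$

*satisfies, for every admissible $F$ and all $N\ge2$,*

$$\sup_{\|f\|_{\mathcal H_{F(K)}}\le1}\mathbb E\|\hat f_{G,\lambda}-f\|^2_{L^2(\mu)}\le C_FN^{-\gamma+\eta}.$$

*The estimator does not depend on $F$.*

**Proof** By Theorem 10 or 12, we can choose $q$ and $B$ such that $1/(1+q)\ge\gamma-\eta/2$ and $Z_q(K^k,\mu)\le B^{qk}$ for all $k\ge0$. If $\alpha_2=1$, we take $q=1$. Choose $\varepsilon>0$ with $2B\varepsilon\le\eta/2$ and $\varepsilon\kappa(K)\le q/(1+q)$, and put $t=\varepsilon\log N$. Then $\kappa(G)\le\lambda N$, and

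$$Z_q(G,\mu)\le\sum_k\Big(\frac{(Bt)^k}{k!}\Big)^q\le\sum_k\big(2^{-k}e^{2Bt}\big)^q\le CN^{\eta/2}.$$

Split $F(K)=\sum_kF_kK^k$ at $k=t$. Since $t^k/k!\ge1$ for $k\le t$, the first part is dominated by $F(1)G$. The diagonal of the second part is at most

$$\sum_{k>t}F_k\kappa(K)^k\le e^{-t/\varepsilon}F\big(e^{1/\varepsilon}\kappa(K)\big)\le C_F/N.$$

By Lemma 1, every $f$ in the unit ball of $\mathcal H_{F(K)}$ has an approximation $\varphi$ with $\|\varphi\|^2_{\mathcal H_G}\le F(1)$ and $\sup|f-\varphi|^2\le C_F/N$. Splitting at larger values of $k$ shows that $f$ is a uniform limit of functions in $\mathcal H_G$. Lemma 17 therefore applies, and bounds the risk by

$$C_F\big(N^{-1}+\lambda+\lambda^{-q}N^{\eta/2-1}\big)\le3C_FN^{-1/(1+q)+\eta/2}\le3C_FN^{-\gamma+\eta}.\qquad■$$

## 7. Conclusion

We have compared hierarchical kernels in two ways. As sets, their spaces expand at every layer unless the base kernel is of finite type. On the scale of learning exponents, the exponential hierarchy stops after one layer for finite-dimensional data, and after two layers whenever $\alpha_*>1$. In both cases one rescaled layer learns all deeper spaces at nearly the optimal exponent. A third layer can change the exponent only if $\alpha_*=1$, and then monotonicity is the only constraint. A polynomial layer of degree $\ell$ divides the distance to $\alpha_*$ by at most $\ell$, and every such sequence of steps occurs.

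These results concern fixed kernels with entire layer functions. Exponents do not detect constants or subpolynomial factors, which can matter at practical sample sizes. Layer functions with singularities, and inner layers that are trained on the data, require separate study.
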